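# A SHORT CONVERGENCE PROOF FOR A PVT-TYPE ALGORITHM MINIMIZING A NONSMOOTH STRONGLY CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Pang and Xia for the PVT-MYR algorithm. The hypotheses are theirs: a strongly convex objective, ε-descent conditions in both phases, geometrically decreasing tolerances, and uniformly spanning transformation matrices. One application of the definition of strong convexity replaces the differential theory of the Moreau-Yosida regularization. The same argument gives R-linear convergence of the whole sequence with no further hypothesis. For the Armijo version with bounded matrices, we prove convergence when infinitely many iterations satisfy a step length safeguard, and we show that the safeguard cannot simply be omitted.

*2020 Mathematics Subject Classification:* 90C25, 68W10, 49M37.

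*Key words:* Parallel variable transformation, Moreau-Yosida regularization, strong convexity, inexact descent, linear convergence.

## 1. Introduction

Fukushima's parallel variable transformation (PVT) algorithm [4] minimizes a smooth function by letting several processors search different affine subspaces through the current point and then merging their results. Its predecessors include parallel variable distribution [2] and parallel gradient distribution [8]. Pang and Xia [11] carried the method over to nonsmooth problems by running it on an inexactly evaluated Moreau-Yosida regularization. They named the result the PVT-MYR algorithm.

Throughout, we consider

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is strongly convex with modulus $c>0$, that is,

$$f((1-t)z+tu)\le (1-t)f(z)+tf(u)-\tfrac12ct(1-t)\|z-u\|^2 \tag{1.2}$$

for all $z,u\in R^n$ and $0<t<1$. Such a function has a unique minimizer $x^*$, and we put $f^*=f(x^*)$.

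Fix $\lambda>0$. The Moreau-Yosida regularization [9] of $f$ is

$$F(x)=\min_{w\in R^n}\Big\{f(w)+\frac1{2\lambda}\|w-x\|^2\Big\}.$$

For each $x$ and each $\varepsilon>0$, fix a point $z=p^a(x,\varepsilon)$ that attains this minimum to within $\varepsilon$, and set

$$F^a(x,\varepsilon)=f(z)+\frac1{2\lambda}\|z-x\|^2,\qquad g^a(x,\varepsilon)=\frac{x-z}{\lambda}. \tag{1.3}$$

The only property we need is a restatement of the choice of $z$:

$$F^a(x,\varepsilon)\le f(w)+\frac1{2\lambda}\|w-x\|^2+\varepsilon\qquad\text{for all } w\in R^n. \tag{1.4}$$

The main theorem of Pang and Xia [11, Theorem 2.1] states that, under conditions (2.1), (2.2), (A1) and (A2) below, every cluster point of the iterates equals $x^*$. Their proof uses the differentiability and strong convexity of $F$, the Fukushima-Qi bound [5] on $g^a-\nabla F$, and an argument by contradiction along subsequences. A linear rate is obtained separately, under additional hypotheses. Our purpose is to obtain both conclusions from one short computation with (1.2) and (1.4), in which neither $\nabla F$ nor the exact proximal point appears.

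The ideas have the following sources.

- Combining sufficient descent with a bound on the optimality gap by the squared gradient goes back to Polyak [12]; see also [6].
- Lin, Mairal and Harchaoui [7] prove linear convergence for an inexact quasi-Newton method on $F$. They work with the regularity of $F$ and estimates of the gradient error.
- The closest argument is that of Frostig, Ge, Kakade and Sidford [3]. In their Section 2.3 they test the proximal subproblem on the segment from its centre to $x^*$. In their Section 3.2 they use the exact proximal point, Young's inequality and completion of a square to derive a quadratic minorant of $f$. That minorant implies the upper bound of our Lemma 2.1, with other constants.
- The quadratic upper model in our Section 3 is of the kind used in the inexact oracles of Devolder, Glineur and Nesterov [1].

The upper bound in Lemma 2.1 is therefore not new in substance. The simplification is to start the test segment at the *approximate proximal point*. One inequality then gives both bounds of the lemma, and these are all that the convergence theorem requires.

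Section 2 recalls the algorithm and contains the entire proof of the main theorem. Section 3 treats Armijo steps. The corresponding statement [11, Theorem 3.1] is false as printed, so we give a counterexample and prove a corrected version. Section 4 records the rate of convergence.

## 2. PVT-MYR algorithm

There are $p$ processors. At iteration $k$, processor $l$ uses an $n\times m_l$ matrix $A_l^{(k)}$, and the tolerance is $\varepsilon_k>0$. We write

$$A^{(k)}=(A_1^{(k)},\dots,A_p^{(k)}),\qquad F_k=F^a(x^{(k)},\varepsilon_k),\qquad g_k=g^a(x^{(k)},\varepsilon_k),\qquad \Delta_k=F_k-f^*.$$

By (1.3), $\Delta_k\ge0$.

**PVT-MYR Algorithm** [11].

**Step 0 (Initialization).** Choose $x^{(0)}\in R^n$, $\varepsilon_0>0$, $\eta>0$ and $\gamma\in(0,1)$. Put $k=0$.

**Step 1 (Parallelization).** For $l=1,\dots,p$, choose $A_l^{(k)}$ and $y_l^{(k)}\in R^{m_l}$ such that

$$F^a(x^{(k)}+A_l^{(k)}y_l^{(k)},\gamma\varepsilon_k)\le F_k-\eta\|A_l^{(k)T}g_k\|^2+\varepsilon_k. \tag{2.1}$$

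**Step 2 (Synchronization).** Choose $\varepsilon_{k+1}$ and $x^{(k+1)}$ such that

$$F_{k+1}\le\min_{1\le l\le p}F^a(x^{(k)}+A_l^{(k)}y_l^{(k)},\gamma\varepsilon_k). \tag{2.2}$$

Increase $k$ by one and return to Step 1.

**Remarks.**

(i) Conditions (2.1) and (2.2) are (2.6) and (2.7) of [11]. As there, the convergence statements concern infinite runs, so we omit the stopping test.

(ii) In [11], $x^{(k+1)}$ is also a linear combination of $x^{(k)}$ and the $p$ candidates, and $p^a(x,\varepsilon)$ lies within distance $\varepsilon$ of the exact proximal point. We need neither restriction.

The assumptions of the main theorem are the following.

**(A1)** $\varepsilon_{k+1}\le\gamma\varepsilon_k$ for all $k$.

**(A2)** There is $\beta>0$ such that $\|A^{(k)T}u\|\ge\beta\|u\|$ for all $k$ and all $u\in R^n$.

**Lemma 2.1.** *Let $f$ satisfy (1.2), and put $t=c\lambda/(2+c\lambda)\in(0,1)$. For all $x\in R^n$ and $\varepsilon>0$,*

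$$\frac{t^2}{4\lambda}\|x-x^*\|^2\ \le\ F^a(x,\varepsilon)-f^*\ \le\ \frac{\lambda\|g^a(x,\varepsilon)\|^2+\varepsilon}{t}. \tag{2.3}$$

*Proof.* Translate so that $x^*=0$ and $f^*=0$; then $f\ge0$. Let $z=p^a(x,\varepsilon)$ and drop the arguments of $F^a$ and $g^a$. Since $\frac12ct(1-t)=t^2/\lambda$, inequality (1.2) with $u=0$ reads

$$f((1-t)z)+\lambda^{-1}\|tz\|^2\le(1-t)f(z). \tag{2.4}$$

Take $w=(1-t)z$ in (1.4). Using $\|w-x\|^2\le2\|tz\|^2+2\|z-x\|^2$, then (2.4) and $f(z)\le F^a$, we get

$$F^a-\varepsilon\le f((1-t)z)+\lambda^{-1}\|tz\|^2+\lambda^{-1}\|z-x\|^2\le(1-t)F^a+\lambda\|g^a\|^2.$$

This is the upper bound. As $f\ge0$, (2.4) also gives $\|tz\|^2\le\lambda f(z)$, and the lower bound follows:

$$t^2\|x\|^2\le2\|tz\|^2+2\|z-x\|^2\le4\lambda F^a.\qquad\square$$

With $t$ as in the lemma, put

$$\kappa=\eta\beta^2/p,\qquad \theta=\min\{1,\kappa/\lambda\},\qquad r=\max\{\gamma,\,1-\theta t\}<1.$$

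**Theorem 2.1.** *Let $f$ be strongly convex, let (2.1) and (2.2) hold at every iteration, and assume (A1) and (A2). Then*

$$\|x^{(k)}-x^*\|^2\le4\lambda t^{-2}\big(\Delta_0r^k+2\varepsilon_0kr^{k-1}\big)\qquad\text{for all }k. \tag{2.5}$$

*In particular, the whole sequence converges to $x^*$, so every cluster point is the solution of (1.1).*

*Proof.* By (A2), $\sum_l\|A_l^{(k)T}g_k\|^2\ge\beta^2\|g_k\|^2$, so some term is at least $\beta^2\|g_k\|^2/p$. For that $l$, (2.1) and (2.2) give

$$\Delta_{k+1}\le\Delta_k-\kappa\|g_k\|^2+\varepsilon_k. \tag{2.6}$$

The upper bound in (2.3) gives $\kappa\|g_k\|^2\ge\theta\lambda\|g_k\|^2\ge\theta t\Delta_k-\varepsilon_k$. Hence

$$\Delta_{k+1}\le(1-\theta t)\Delta_k+2\varepsilon_k. \tag{2.7}$$

By (A1), the right side is at most $r\Delta_k+2\varepsilon_0r^k$. Induction gives $\Delta_k\le\Delta_0r^k+2\varepsilon_0kr^{k-1}$, and the lower bound in (2.3) turns this into (2.5). $\square$

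This completes the proof of the main theorem. The remaining sections apply the same inequalities to the other two theorems of [11].

## 3. An ε-descent direction for solving subproblems

Step 1 can be carried out by a line search. Fix $\mu_0>0$ and $\mu_1\in(0,1)$. For given $k$ and $l$, abbreviate

$$x=x^{(k)},\qquad A=A_l^{(k)},\qquad v=A^Tg_k.$$

Processor $l$ chooses a direction $d=d_l^{(k)}$ that is gradient related in the sense of [10]:

$$v^Td\le-\mu_0\|v\|\,\|d\|<0. \tag{3.1}$$

It then sets $y_l^{(k)}=\alpha_l^{(k)}d$, where $\alpha=\alpha_l^{(k)}>0$ passes the Armijo test

$$F^a(x+\alpha Ad,\gamma\varepsilon_k)\le F_k+\mu_1\alpha\,v^Td+\varepsilon_k. \tag{3.2}$$

In [11], the step is the first of $1,\tau_l,\tau_l^2,\dots$ that passes, with $\tau_l\in(0,1)$. We add the assumption

**(A3)** There is $\delta>0$ such that $\|A_l^{(k)}\|\le\delta$ for all $k$ and $l$.

Theorem 3.1 of [11] asserts convergence to $x^*$ in this setting, assuming also that the matrices $A_l^{(k)T}A_l^{(k)}$ are uniformly positive definite and that $\varepsilon_k=o(\|y_l^{(k)}\|^2)$. These conditions still allow the directions to be too short.

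**Example 3.1.** Let $n=p=\lambda=1$, $A_1^{(k)}=1$ and $f(x)=x^2/2$. Use exact proximal points, so that $F^a(x,\varepsilon)=x^2/4$ and $g^a(x,\varepsilon)=x/2$. Take

$$\mu_0=1,\quad \mu_1=\tfrac12,\quad \gamma=\tfrac18,\quad \varepsilon_k=8^{-k},\quad x^{(k)}=1+2^{-k},\quad d=-2^{-k-1}.$$

Condition (3.1) holds. The unit step passes (3.2), because $xd/2+d^2/4\le xd/4$ when $0<-d\le x$. Since $x^{(k+1)}=x^{(k)}+d$, (2.2) holds with equality. Assumption (A1) and all the matrix assumptions hold, and $\varepsilon_k/d^2=4\cdot2^{-k}\to0$. Yet $x^{(k)}\to1$, whereas $x^*=0$.

A safeguard is therefore needed. Fix $\sigma>0$ and $\tau\in(0,1)$. Call iteration $k$ *regular* if, for each $l$, at least one of the following holds.

**(S1)** The test (3.2) fails for some $\alpha\in(0,\alpha_l^{(k)}/\tau]$.

**(S2)** $\|y_l^{(k)}\|\ge\sigma\|v\|$.

With backtracking and $\tau=\min_l\tau_l$, condition (S1) holds whenever the unit step is rejected. Regularity then restricts only the searches that accept their first trial. The proof of [11, Lemma 3.6] takes for granted that the doubled step fails, which is an instance of (S1) with $\tau=1/2$.

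**Lemma 3.1.** *Assume (A3) and (3.1), and put $s=2\lambda\mu_0(1-\mu_1)/\delta^2$. The test (3.2) holds whenever $0<\alpha\|d\|\le s\|v\|$. At a regular iteration, the accepted steps satisfy (2.1) with $\eta=\mu_0\mu_1\min\{\sigma,\tau s\}$.*

*Proof.* Let $h=\alpha Ad$. Apply (1.4) at $x+h$ with $w=p^a(x,\varepsilon_k)$, and expand the square:

$$F^a(x+h,\gamma\varepsilon_k)\le F_k+\alpha v^Td+\frac{\|h\|^2}{2\lambda}+\gamma\varepsilon_k.$$

If $\alpha\|d\|\le s\|v\|$, then (A3) and (3.1) give

$$\frac{\|h\|^2}{2\lambda}\le(1-\mu_1)\mu_0\,\alpha\|d\|\,\|v\|\le-(1-\mu_1)\alpha v^Td,$$

so (3.2) holds. Consequently (S1) implies $\|y_l^{(k)}\|\ge\tau s\|v\|$. Under either (S1) or (S2), therefore,

$$\mu_1v^Ty_l^{(k)}\le-\mu_0\mu_1\|v\|\,\|y_l^{(k)}\|\le-\eta\|v\|^2,$$

and (3.2) implies (2.1). $\square$

**Theorem 3.1.** *Let $f$ be strongly convex and assume (A1)–(A3). At every iteration, let the $y_l^{(k)}$ be chosen according to (3.1) and (3.2), and let (2.2) hold. If infinitely many iterations are regular, then $x^{(k)}\to x^*$. If all are regular, then (2.5) holds with the $\eta$ of Lemma 3.1.*

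*Proof.* The last claim follows from Lemma 3.1 and Theorem 2.1. For the first, (2.7) holds at regular iterations, while (3.1), (3.2) and (2.2) give $\Delta_{k+1}\le\Delta_k+\varepsilon_k$ at all iterations. If $N$ of the iterations $j,\dots,k-1$ are regular, it follows that

$$\Delta_k\le(1-\theta t)^N\Delta_j+2\sum_{i\ge j}\varepsilon_i.$$

Let $k\to\infty$ and then $j\to\infty$. By (A1), $\Delta_k\to0$, and the lower bound in (2.3) gives $x^{(k)}\to x^*$. $\square$

**Remarks.**

(i) Theorem 3.1 needs neither the positive definiteness of $A_l^{(k)T}A_l^{(k)}$ nor the condition $\varepsilon_k=o(\|y_l^{(k)}\|^2)$.

(ii) Example 3.1 concerns general directions. It does not use the BFGS directions also proposed in [11], which satisfy $Ad=-B_k^{-1}g_k$ for the BFGS matrix $B_k$. For these, an iteration with $\|g_k\|\le M\|B_k^{-1}g_k\|$ has $\|v\|\le M\delta^2\|d\|$. Under backtracking it is thus regular with $\sigma=1/(M\delta^2)$. Such a bound is quoted for infinitely many $k$ in [11, Lemma 3.3]; we neither reprove it nor rely on it.

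## 4. Rate of convergence

Estimate (2.5) already contains a rate. We state it together with a variant in which (A1) is replaced by a relative error condition:

**(B)** $\varepsilon_k\le\frac12\kappa\|g_k\|^2$ for all $k$.

**Theorem 4.1.** *Let $f$ be strongly convex, let (2.1) and (2.2) hold at every iteration, and assume (A2). If either (A1) or (B) holds, then $\|x^{(k)}-x^*\|$ converges R-linearly to zero.*

*Proof.* Under (A1), (2.5) gives $\limsup_k\|x^{(k)}-x^*\|^{1/k}\le\sqrt r<1$.

Now assume (B). Inequality (2.6), whose proof did not use (A1), and the upper bound in (2.3) give

$$\Delta_{k+1}\le\Delta_k-\tfrac12\kappa\|g_k\|^2,\qquad t\Delta_k\le(\lambda+\tfrac12\kappa)\|g_k\|^2.$$

Hence $\Delta_{k+1}\le q\Delta_k$ with $q=1-t\kappa/(2\lambda+\kappa)\in(0,1)$. The lower bound in (2.3) yields $\|x^{(k)}-x^*\|^2\le4\lambda t^{-2}\Delta_0q^k$. $\square$

**Remark.** Theorem 4.1 of [11] presupposes convergence, (A3), and two further conditions called (B1) and (B2). Its proof starts from an inequality derived under (A1). Our result shows that, under (A1), all four additional hypotheses can be removed.

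Since (A1) is not repeated in that statement, we have also included case (B). In the form in which that proof uses it, (B1) says

$$\|\nabla F(x^{(k)})\|^2+2\varepsilon_k/\kappa\le\|g_k\|^2,$$

where $\kappa$ is the descent coefficient in (2.6), written there as $\eta\beta/p$. This implies (B).

## References

[1] O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* **146** (2014), 37–75.

[2] M. C. Ferris, O. L. Mangasarian. Parallel variable distribution. *SIAM J. Optim.* **4** (1994), 815–832.

[3] R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. In: Proc. 32nd International Conference on Machine Learning, 2015. Section numbers refer to the extended version, arXiv:1506.07512.

[4] M. Fukushima. Parallel variable transformation in unconstrained optimization. *SIAM J. Optim.* **8** (1998), 658–672.

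[5] M. Fukushima, L. Qi. A globally and superlinearly convergent algorithm for nonsmooth convex minimization. *SIAM J. Optim.* **6** (1996), 1106–1120.

[6] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.

[7] H. Lin, J. Mairal, Z. Harchaoui. An inexact variable metric proximal point algorithm for generic quasi-Newton acceleration. *SIAM J. Optim.* **29** (2019), 1408–1443.

[8] O. L. Mangasarian. Parallel gradient distribution in unconstrained optimization. *SIAM J. Control Optim.* **33** (1995), 1916–1925.

[9] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** (1965), 273–299.

[10] J. M. Ortega, W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[11] L.-P. Pang, Z.-Q. Xia. A PVT-type algorithm for minimizing a nonsmooth convex function. *Serdica Math. J.* **29** (2003), 11–32.

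[12] B. T. Polyak. Gradient methods for minimizing functionals (in Russian). *Zh. Vychisl. Mat. Mat. Fiz.* **3** (1963), 643–653.
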